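\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[breaklinks]{hyperref}

\title{Size of the Pareto front in the box-constrained\\ bi-criteria problem of rating alternatives\\ under normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\xlo}{\underline{\bm{x}}}
\newcommand{\xup}{\overline{\bm{x}}}

\begin{document}

\maketitle

\begin{abstract}
Two pairwise comparison matrices of order $n$ are to be approximated, in the log-Chebyshev sense, by the ratios of one vector of ratings that lies in a given box. Krivulin solved this problem in radicals by means of tropical algebra, and his Pareto front consists of $O(n^{2})$ analytic arcs. We determine what becomes of this result when the ratings in the box must also be normalized. If they sum to one, the largest possible number of arcs is $\Theta(n^{4})$. Upper bounds on the ratings suffice to reach this order, whereas lower bounds alone give $\Theta(n^{3})$. If the product of the ratings is one, the largest number is $\Theta(n^{3})$. If the ratings sum to one and a single bound is put on the total rating of a group of alternatives, then for odd $n\geq5$ the front can require at least $2^{(n-3)/2}$ arcs. These constructions use reciprocal matrices whose entries are real numbers not confined to a fixed scale. We also give a problem with six alternatives, entries $1/9$, $1$, $9$ and ratings summing to one, whose optimal value cannot be expressed in radicals.
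\end{abstract}

\section{Introduction}

Pairwise comparisons determine the ratings of alternatives only up to a common factor, which is fixed by a normalization. In the analytic hierarchy process the ratings sum to one \cite{Saaty}, and in the geometric mean method it is natural to make their product equal to one \cite{Barzilai,Crawford}. In the absence of constraints the normalization can be left until the end. This is no longer so when the ratings are bounded. A requirement that an alternative receive at most a fifth of a budget refers to the normalized vector, and rescaling a vector that satisfies the bounds may violate them.

\subsection{Box-constrained problems without normalization}

For comparisons made under two criteria, Krivulin found all Pareto-optimal log-Chebyshev ratings, first without constraints \cite{K2020}, then with bounds on the ratios of ratings \cite{K2021}, and then with box constraints $\bm{g}\leq\bm{x}\leq\bm{h}$ \cite{K2022}. In the last paper the Pareto front is either a point or a part of the graph of a maximum of at most $n(n-1)/2$ power functions, where $n$ is the number of alternatives. The coefficients and the end points are obtained from the data by multiplication, division, taking maxima and extracting roots.

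No normalization is imposed in \cite{K2022}. A positive vector has a multiple in the box if and only if $x_{i}/x_{j}\geq g_{i}/h_{j}$ for all $i,j$, and so the box affects the front only through these ratios. In particular, upper bounds alone do not affect it at all.

Later work treats more criteria by max-ordering and lexicographic principles \cite{K2024}, and normalizes the solutions after they have been found \cite{K2026}. Bi-objective tropical pseudolinear problems with two-sided constraints are studied in \cite{Hassan}. We know of no earlier bound on the front when a box is combined with a sum or product normalization.

\subsection{Box-constrained problems with normalization}

The purpose of this paper is to find out how far the solution in \cite{K2022} extends to normalized ratings. An implicit description of the front carries over easily, but the explicit description changes in an essential way. We measure a front by its \emph{size}, the least number of real analytic arcs of which it is the union. The worst-case sizes, over all pairs of positive reciprocal matrices of order $n$ and all bounds of the indicated kind, are as follows.

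\begin{center}
\begin{tabular}{llll}
\hline
Normalization & Bounds & Size & Reference\\
\hline
none & box & $O(n^{2})$ & \cite{K2022}\\
product & box, or upper only & $\Theta(n^{3})$ & Theorems~\ref{T-upper}, \ref{T-product}\\
sum & lower only & $\Theta(n^{3})$ & Theorems~\ref{T-upper}, \ref{T-sum}\\
sum & box, or upper only & $\Theta(n^{4})$ & Theorems~\ref{T-upper}, \ref{T-sum}\\
sum & one group total & $\geq2^{(n-3)/2}$, odd $n\geq5$ & Theorem~\ref{T-group}\\
\hline
\end{tabular}
\end{center}

In addition, Example~\ref{X-radicals} shows that under the sum normalization there is no general solution in radicals.

The main result is the lower bound of order $n^{4}$. The least and the greatest feasible ratings are given by shortest paths in a network with two parameters. As the parameters move along a line or a convex curve, the distance to each node changes its formula $O(n^{2})$ times. Counts of this kind are familiar from parametric shortest paths \cite{KarpOrlin,Young} and parametric cycle means \cite{Nishida}, and they yield our cubic upper bounds. Under the sum normalization with upper bounds, however, the front need not be convex in logarithmic scale. We construct a front that oscillates about $n^{3}$ times across a bundle of about $n$ parallel lines, and changes its formula at every crossing.

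The exponential bound uses the folding idea behind the examples of Klee and Minty \cite{KleeMinty} and Zadeh \cite{Zadeh}, the latter of which was applied to bi-criteria network flows by Ruhe \cite{Ruhe}. Our contribution there is to realize it with two reciprocal matrices and one unweighted group total. The use of Galois groups to exclude closed-form optima follows Bajaj \cite{Bajaj}.

Section~\ref{S-problem} states the problem. Section~\ref{S-prelim} recalls the algebra that we need and shows how to encode networks by reciprocal matrices. In Section~\ref{S-solution} we solve the normalized problem and bound the size of its front from above, and in Section~\ref{S-lower} we prove the matching lower bounds. Section~\ref{S-group} deals with a group total, and Section~\ref{S-conclusions} lists some open questions.

\section{Log-Chebyshev approximation with normalized ratings}
\label{S-problem}

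Let $n\geq2$, and let $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$ be positive matrices of order $n$ that are reciprocal, that is, $a_{ij}a_{ji}=b_{ij}b_{ji}=1$. For a positive vector $\bm{x}$, the log-Chebyshev distance between $\bm{A}$ and the consistent matrix $(x_{i}/x_{j})$ is the logarithm of
\[
\bm{x}^{-}\bm{A}\bm{x}=\max_{i,j}\,a_{ij}x_{j}/x_{i}.
\]
Given a nonnegative vector $\bm{g}$ and a positive vector $\bm{h}\geq\bm{g}$, we consider the problem
\begin{equation}
\begin{aligned}
\min_{\bm{x}>\bm{0}}\quad&(\bm{x}^{-}\bm{A}\bm{x},\ \bm{x}^{-}\bm{B}\bm{x});\\
\text{s.t.}\quad&\bm{g}\leq\bm{x}\leq\bm{h},\qquad\nu(\bm{x})=1,
\end{aligned}
\label{P-main}
\end{equation}
where either $\nu(\bm{x})=x_{1}+\cdots+x_{n}$ or $\nu(\bm{x})=x_{1}\cdots x_{n}$. The problem has \emph{upper bounds only} if $\bm{g}=\bm{0}$. Under the sum normalization, it has \emph{lower bounds only} if $h_{i}=1$ for all $i$.

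A pair $(\alpha,\beta)$ is \emph{attainable} if some feasible vector satisfies
\begin{equation}
\bm{x}^{-}\bm{A}\bm{x}\leq\alpha,\qquad\bm{x}^{-}\bm{B}\bm{x}\leq\beta.
\label{I-errors}
\end{equation}
The \emph{Pareto front} is the set of attainable pairs that are minimal in the componentwise order. It is the graph of a strictly decreasing function on a subset of the real line. Since attainability is preserved when $\alpha$ or $\beta$ grows, the minimality of a pair can be tested in an arbitrarily small neighborhood of it.

An \emph{arc} is the graph of a function that is continuous on an interval (possibly a single point) and real analytic in its interior. The \emph{size} of the front is the least number of arcs whose union is the front. Thus a description of the front that gives one analytic formula on each of several intervals needs at least this many intervals. The size is unchanged by passing to logarithmic coordinates.

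\section{Preliminary definitions and results}
\label{S-prelim}

\subsection{Max-algebra and vector inequalities}

We write $\oplus$ for the maximum, and use it in place of addition in all products of matrices and vectors. The signs $+$ and $\sum$ keep their usual meaning. For a positive vector $\bm{x}$, the symbol $\bm{x}^{-}$ denotes the transposed vector of reciprocals. For a nonnegative matrix $\bm{S}$ of order $n$, let $\Tr(\bm{S})$ be the largest diagonal entry of $\bm{S}\oplus\cdots\oplus\bm{S}^{n}$, and put
\[
\bm{S}^{\ast}=\bm{I}\oplus\bm{S}\oplus\cdots\oplus\bm{S}^{n-1}.
\]
We use this finite sum for every $\bm{S}$. The inequalities $\bm{S}^{\ast}\bm{u}\leq\bm{h}$ and $\bm{u}\leq(\bm{h}^{-}\bm{S}^{\ast})^{-}$ are equivalent, and $\bm{S}^{\ast}\bm{S}^{\ast}=\bm{S}^{\ast}$ if $\Tr(\bm{S})\leq1$. The following result is taken from \cite[Section~3.3]{K2022}.

\begin{lemma}
\label{L-double}
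Let $\bm{h}$ be positive. The inequality $\bm{S}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$ has a positive solution if and only if $\Tr(\bm{S})\oplus\bm{h}^{-}\bm{S}^{\ast}\bm{g}\leq1$. In this case its positive solutions are the positive vectors $\bm{S}^{\ast}\bm{u}$ with $\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{S}^{\ast})^{-}$.
\end{lemma}

\subsection{Networks and reciprocal matrices}

A \emph{network} is a directed graph on $n$ nodes, without loops, in which any two nodes are joined by at most one edge. Each edge has a real weight $w$, which is zero unless stated otherwise, and is either an $s$-edge or a $t$-edge. Its \emph{length} at a point $(s,t)\in\mathbb{R}^{2}$ is $w+s$ or $w+t$, respectively. A vector $\bm{y}\in\mathbb{R}^{n}$ is \emph{admissible} at $(s,t)$ if, for every edge $j\to i$, the difference $y_{i}-y_{j}$ does not exceed the length of the edge.

\begin{lemma}
\label{L-encode}
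Given a network and a number $R>0$, put $L=3R+\max|w|$. For every positive vector $\bm{c}$ there are reciprocal matrices $\bm{A}$ and $\bm{B}$ such that the following statements hold whenever
\[
x_{i}=c_{i}e^{y_{i}},\qquad\alpha=e^{L+s},\qquad\beta=e^{L+t},\qquad|s|,|t|\leq R.
\]
\begin{enumerate}
\item If \eqref{I-errors} holds, then $\bm{y}$ is admissible and $|y_{i}-y_{j}|\leq3L$ for all $i,j$.
\item If $\bm{y}$ is admissible and $|y_{i}|\leq R$ for all $i$, then \eqref{I-errors} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For an $s$-edge $j\to i$ of weight $w$, set $a_{ji}=(c_{j}/c_{i})e^{L-w}$ and $a_{ij}=1/a_{ji}$. For all remaining pairs, set $a_{ji}=c_{j}/c_{i}$. The inequality $\bm{x}^{-}\bm{A}\bm{x}\leq\alpha$ then says that
\[
y_{i}-y_{j}\leq w+s,\qquad y_{j}-y_{i}\leq2L-w+s
\]
for every $s$-edge $j\to i$, and that $y_{i}-y_{j}\leq L+s$ for the remaining pairs. All three right-hand sides are at most $3L$, and the last two are at least $2R$. Defining $\bm{B}$ in the same way from the $t$-edges gives both statements.
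\end{proof}

\subsection{Distances and Pareto fronts}

Suppose that a network is acyclic, that some nodes are declared \emph{sources} and carry real offsets $\eta_{i}$, and that every node can be reached from a source. A \emph{route} to node $i$ is a path, possibly with no edges, from a source to $i$. Its length is the offset of that source plus the lengths of its edges. The \emph{distance} $d_{i}(s,t)$ is the least length of a route to $i$. The vector of distances is the greatest admissible vector that satisfies $y_{i}\leq\eta_{i}$ at the sources.

For a positive vector $\bm{c}$, consider the equations
\begin{align}
\textstyle\sum_{i}c_{i}e^{d_{i}(s,t)}&=1,\label{E-sumupper}\\
\textstyle\sum_{i}c_{i}e^{-d_{i}(s,t)}&=1,\label{E-sumlower}\\
\textstyle\sum_{i}d_{i}(s,t)&=0.\label{E-product}
\end{align}
By a \emph{window} we mean a bounded open rectangle with sides parallel to the axes.

\begin{lemma}
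\label{L-level}
Suppose that one of the distances is identically $s$ and another is identically $t$. Take one of equations \eqref{E-sumupper}--\eqref{E-product} and a window $W$ in which it has a solution. Then the following statements hold.
\begin{enumerate}
\item There is a problem \eqref{P-main} with $n$ alternatives whose front, in suitably translated logarithmic coordinates, meets $W$ exactly in the solutions of the equation. The problem has the sum normalization and upper bounds only for \eqref{E-sumupper}, the sum normalization and lower bounds only for \eqref{E-sumlower}, and the product normalization and upper bounds only for \eqref{E-product}.
\item For each arc of this front that lies in $W$, every node has a route that is shortest at all points of the arc.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R$ that bounds $|s|$, $|t|$ and all $|d_{i}|$ on $W$, and put $\eta_{i}=R$ at the nodes that are not sources. Let $(s,t)\in W$.

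For \eqref{E-sumupper}, take the matrices of Lemma~\ref{L-encode}, and put $\bm{g}=\bm{0}$ and $h_{i}=c_{i}e^{\eta_{i}}$. By that lemma, the set of positive vectors $\bm{x}\leq\bm{h}$ satisfying \eqref{I-errors} has the greatest element $(c_{i}e^{d_{i}})$. The set is closed under multiplication by factors in $(0,1]$. Hence the point is attainable if and only if $\sum_{i}c_{i}e^{d_{i}}\geq1$. For \eqref{E-product}, the same construction with all $c_{i}=1$ gives the condition $\sum_{i}d_{i}\geq0$.

For \eqref{E-sumlower}, apply Lemma~\ref{L-encode} to the vector $(1/c_{i})$ and transpose both matrices. Transposition corresponds to replacing each $x_{i}$ by $1/x_{i}$, so the lemma now holds with $x_{i}=c_{i}e^{-y_{i}}$. Put $g_{i}=c_{i}e^{-\eta_{i}}$ and $h_{i}=1$. At a solution of \eqref{E-sumlower} in $W$ we have $g_{i}\leq c_{i}e^{-d_{i}}\leq1$, so that $\bm{g}\leq\bm{h}$. The set of vectors $\bm{x}\geq\bm{g}$ satisfying \eqref{I-errors} has the least element $(c_{i}e^{-d_{i}})$ and is closed under multiplication by factors greater than $1$. Hence the point is attainable if and only if $\sum_{i}c_{i}e^{-d_{i}}\leq1$.

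In each case the condition has the form $\Phi\geq C$, where $C$ is a constant, $\Phi=\sum_{i}f_{i}(d_{i})$, and the functions $f_{i}$ are analytic and strictly increasing. The function $\Phi$ is continuous, and it strictly increases in both $s$ and $t$ by the assumption on the distances. Therefore the front meets $W$ in the set $\Phi=C$.

To prove the second statement, consider an arc that is not a point. For a choice $\pi$ of one route to every node, define $\Phi_{\pi}$ like $\Phi$, with the lengths of these routes in place of the distances. Then $\Phi_{\pi}$ is analytic and $\Phi_{\pi}\geq\Phi$, with equality exactly where all the chosen routes are shortest. There are finitely many choices, so one of them satisfies $\Phi_{\pi}=C$ at uncountably many points of the arc. By the identity theorem and continuity, $\Phi_{\pi}=C=\Phi$ on the whole arc.
\end{proof}

\subsection{Switching blocks}

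The lower bounds for problem \eqref{P-main} share the following network. Let $N\geq2$, and let $\theta_{1}<\cdots<\theta_{N}$ be real thresholds. For $\kappa=0,1$, let $P_{\kappa}\subset\{1,\ldots,N\}^{2}$ be a set that contains a pair of the form $(m,N)$, and let each pair $(m,k)\in P_{\kappa}$ have a weight $Q_{mk}$. The \emph{block} with these data has $4N$ nodes and consists of
\begin{itemize}
\item a chain $\mathsf{v}_{0}\to\cdots\to\mathsf{v}_{N-1}$ of $s$-edges, where $\mathsf{v}_{0}$ is a source with offset $0$;
\item two chains $\mathsf{w}_{N}^{\kappa}\to\cdots\to\mathsf{w}_{1}^{\kappa}$ of $t$-edges, $\kappa=0,1$;
\item an $s$-edge $\mathsf{v}_{m-1}\to\mathsf{w}_{k}^{\kappa}$ of weight $Q_{mk}$ for every $(m,k)\in P_{\kappa}$;
\item outputs $\mathsf{o}_{1},\ldots,\mathsf{o}_{N}$, with $t$-edges $\mathsf{w}_{1}^{0}\to\mathsf{o}_{i}$ of weight $0$ and $\mathsf{w}_{1}^{1}\to\mathsf{o}_{i}$ of weight $\theta_{i}$.
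\end{itemize}
The distance to $\mathsf{v}_{m}$ is $ms$, and the distance to $\mathsf{o}_{i}$ is
\begin{equation}
\min\{z_{0},\,z_{1}+\theta_{i}\},\qquad\text{where}\quad z_{\kappa}(s,t)=\min_{(m,k)\in P_{\kappa}}(Q_{mk}+ms+kt).
\label{E-output}
\end{equation}
A \emph{tail} of $l$ nodes is an additional chain $\mathsf{v}_{0}\to\mathsf{q}_{1}\to\cdots\to\mathsf{q}_{l}$ of $t$-edges. The distance to $\mathsf{q}_{k}$ is $kt$, so a block with a tail satisfies the assumption of Lemma~\ref{L-level} on the distances.

Let $\chi$ be a continuous function on a connected part $\Gamma$ of a front. We say that $\chi$ makes $M$ \emph{sweeps} of $N$ distinct levels if there are $M+1$ points, taken in their order along $\Gamma$, at which $\chi$ is alternately below all the levels and above all of them.

\begin{lemma}
\label{L-sweeps}
Suppose that $\chi$ makes $M$ sweeps of $N$ levels, and that no arc in $\Gamma$ has values of $\chi$ strictly on both sides of a level. Then the size of the front exceeds $MN$.
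\end{lemma}

\begin{proof}
By continuity we can choose $MN+1$ points in order along $\Gamma$ such that the values of $\chi$ at any two consecutive points lie strictly on opposite sides of a level. An arc of the front that contains two of the points would have a subarc in $\Gamma$ joining two consecutive ones, which is excluded.
\end{proof}

By the second statement of Lemma~\ref{L-level} and \eqref{E-output}, the hypothesis on arcs holds inside the window for $\chi=z_{0}-z_{1}$ and the levels $\theta_{1},\ldots,\theta_{N}$.

\section{Bi-objective problem with box constraints and normalization}
\label{S-solution}

\subsection{Solution of the normalized problem}

We follow the parametrization used in \cite{K2022}. For $\alpha,\beta>0$, put
\[
\bm{S}=\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B},\qquad\xlo=\bm{S}^{\ast}\bm{g},\qquad\xup=(\bm{h}^{-}\bm{S}^{\ast})^{-}.
\]

\begin{theorem}
\label{T-solution}
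A pair $(\alpha,\beta)$ is attainable in problem \eqref{P-main} if and only if
\begin{equation}
\Tr(\bm{S})\oplus\bm{h}^{-}\bm{S}^{\ast}\bm{g}\leq1,\qquad\nu(\xlo)\leq1,\qquad\nu(\xup)\geq1.
\label{I-three}
\end{equation}
The Pareto-optimal solutions are the vectors $\bm{x}=\bm{S}^{\ast}\bm{u}$ with $\bm{g}\leq\bm{u}\leq\xup$ and $\nu(\bm{x})=1$, where $(\alpha,\beta)$ runs over the minimal pairs that satisfy \eqref{I-three}.
\end{theorem}

\begin{proof}
Inequalities \eqref{I-errors} together with the box are equivalent to $\bm{S}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$. By Lemma~\ref{L-double}, the set $X$ of positive solutions is nonempty exactly when the first condition in \eqref{I-three} holds. Assume that it does. From $\bm{S}^{\ast}(\bm{S}^{\ast}\xup)=\bm{S}^{\ast}\xup\leq\bm{h}$ we get $\bm{S}^{\ast}\xup\leq\xup$, and thus $\bm{S}^{\ast}\xup=\xup$. Hence $\xup\in X$, and $\xlo\leq\bm{x}\leq\xup$ for all $\bm{x}\in X$. Since $\nu$ is monotone, the other two conditions are necessary.

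The vector $\xlo$ belongs to $X$ if $\bm{g}\neq\bm{0}$, and is zero otherwise. The set $X$ is defined by ordinary linear inequalities, so it contains all nonzero points of the segment from $\xlo$ to $\xup$. Under \eqref{I-three}, the function $\nu$ takes the value $1$ at one of these points. The description of the solutions follows from Lemma~\ref{L-double}.
\end{proof}

The first condition in \eqref{I-three} is solved in radicals in \cite{K2022}. For the whole system this is impossible, even with one lower bound and with entries from the usual nine-point scale.

\begin{example}
\label{X-radicals}
Let $n=6$ and $\bm{B}=\bm{A}$, where $a_{i,i+1}=9$ and $a_{i+1,i}=1/9$ for $i=1,\ldots,5$, and all other entries are $1$. Let the ratings sum to one, and impose the single bound $x_{6}\geq1/11$.

If a feasible vector has $\bm{x}^{-}\bm{A}\bm{x}=9/z$, then $x_{i}\geq zx_{i+1}$ for all $i<6$, whence $1+z+\cdots+z^{5}\leq11$. Thus $z\leq\zeta$, where $\zeta\in(1.2,1.3)$ is the positive root of
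\[
p(z)=z^{5}+z^{4}+z^{3}+z^{2}+z-10.
\]
The vector with entries $x_{i}=\zeta^{6-i}/11$ is feasible. For this vector the terms $a_{ij}x_{j}/x_{i}$ equal $9/\zeta$ when $j=i+1$, and are at most $\zeta^{5}<9/\zeta$ otherwise. So the front is the point $\alpha=\beta=9/\zeta$.

The polynomial has the following factorizations into irreducible factors:
\begin{align*}
p(z)&\equiv z(z^{4}+z^{3}+z^{2}+z+1)\pmod2,\\
p(z)&\equiv(z^{2}-z-1)(z^{3}-z^{2}+z+1)\pmod3.
\end{align*}
Comparing the degrees shows that $p$ is irreducible over $\mathbb{Q}$. By Dedekind's theorem, its Galois group contains a permutation of cycle type $(2,3)$, whose cube is a transposition. A transitive subgroup of $S_{5}$ with a transposition is $S_{5}$ itself. Therefore $9/\zeta$ cannot be expressed in radicals over $\mathbb{Q}$.
\end{example}

\subsection{Upper bounds on the size of the front}

\begin{theorem}
\label{T-upper}
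The size of the Pareto front of problem \eqref{P-main} is
\begin{enumerate}
\item $O(n^{4})$ under the sum normalization;
\item $O(n^{3})$ under the sum normalization with lower bounds only;
\item $O(n^{3})$ under the product normalization.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\nu(\bm{g})<1<\nu(\bm{h})$, since otherwise there is at most one feasible vector. Put $s=\log\alpha$ and $t=\log\beta$. Expanding $\bm{S}^{\ast}$ shows that each $\log\overline{x}_{i}$ is a minimum of functions
\[
\mathrm{const}+ms+kt,\qquad m,k\in\mathbb{Z}_{\geq0},\quad m+k\leq n-1.
\]
The same is true of $-\log\underline{x}_{i}$ if $\bm{g}\neq\bm{0}$. If $\bm{g}=\bm{0}$, then the second condition in \eqref{I-three} always holds, and all references to $\xlo$ below are to be omitted. Similarly, the first condition is a system of $O(n^{2})$ inequalities $ms+kt\geq\mathrm{const}$ with $m,k\geq0$.

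The feasible vectors with a given upper bound on $\bm{x}^{-}\bm{A}\bm{x}$ form a compact set. Hence there is an attainable point $(s_{0},t_{0})$ with the least possible $s_{0}$, and we take $t_{0}>0$. Since $\beta\geq b_{11}=1$, the front lies in the strip $s\geq s_{0}$, $0\leq t\leq t_{0}$. For $s\geq s_{0}$ and $j=1,2,3$, let $\varphi_{j}(s)$ be the least $t\in[0,t_{0}]$ for which the $j$th condition in \eqref{I-three} holds. The front lies on the graph of the nonincreasing function $\varphi=\max\{\varphi_{1},\varphi_{2},\varphi_{3}\}$.

On an open interval where $\varphi$ is analytic, it is constant or strictly decreasing, so its graph there is disjoint from the front or contained in it. It therefore suffices to count the cuts needed to divide $[s_{0},\infty)$ into such intervals. The function $\varphi_{1}$ becomes affine after $O(n^{2})$ cuts.

We start with the first statement. The concave piecewise affine function $\sum_{i}(\log\overline{x}_{i}-\log\underline{x}_{i})$ has integer gradients in $[0,2n^{2}]^{2}$. Its domains of linearity thus divide the strip into $O(n^{4})$ convex cells, which have $O(n^{4})$ sides and vertices in all by Euler's formula. A sum of concave functions is affine on a cell only if every summand is. Consequently, on each cell, $\nu(\xup)$ has the form
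\begin{equation}
\textstyle\sum_{i}C_{i}e^{m_{i}s+k_{i}t},\qquad C_{i}>0,\quad m_{i},k_{i}\geq0.
\label{E-cell}
\end{equation}
This function is convex and analytic. Along a side, it either equals $1$ identically or takes the value $1$ at most twice.

Cut the $s$-axis at the abscissas of these isolated points and of all vertices. Over each remaining open interval, the strip is divided into trapezoids, and the sign of $\nu(\xup)-1$ (negative, zero or positive) is constant along each side that crosses it. Take the lowest such side on which $\nu(\xup)\geq1$. It exists, because the top of the strip qualifies. If it is the bottom of the strip, then $\varphi_{3}=0$. Otherwise, in the trapezoid below it, formula \eqref{E-cell} has some $k_{i}>0$, and $\varphi_{3}(s)$ is the unique $t$ at which this formula equals $1$. Then $\varphi_{3}$ is analytic by the implicit function theorem, and it is concave because \eqref{E-cell} is convex and increases in $t$.

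The same argument applies to $\nu(\xlo)$, which is convex and nonincreasing in $t$. It shows that $\varphi_{2}$ is analytic and convex between $O(n^{4})$ cuts. On each interval of the common refinement, $\varphi_{1}$ is affine, $\varphi_{2}$ is convex and $\varphi_{3}$ is concave. The difference of any two of them is analytic and either convex or concave, so it vanishes identically or at most twice. At most six further cuts in each interval make $\varphi$ analytic, which proves the first statement.

We now improve the count for $\varphi_{2}$. Under either normalization the region $\nu(\xlo)\leq1$ is convex, so $\varphi_{2}$ is convex on the whole half-line. For each $i$, the domains of linearity of $\log\underline{x}_{i}$ have $O(n^{2})$ sides, and the graph of $\varphi_{2}$ meets a side in at most two components. After $O(n^{3})$ cuts, every $\log\underline{x}_{i}$ therefore has a fixed affine formula along the graph over each open interval. After one more cut, $\varphi_{2}$ is either zero or positive throughout each interval.

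Where $\varphi_{2}>0$, the equation $\nu(\xlo)=1$ holds on the graph. The fixed formulas are not all constant, for then $\xlo=\bm{g}$, whereas $\nu(\bm{g})<1$. One of them must involve $t$, for otherwise the equation would determine $s$. Hence $\varphi_{2}$ is analytic on the interval, and under the product normalization it is affine.

Under the first condition in \eqref{I-three}, some $\overline{x}_{i}$ equals $h_{i}$, since otherwise the greatest element of $X$ could be scaled up. With lower bounds only, the third condition therefore follows from the first, and $\varphi=\max\{\varphi_{1},\varphi_{2}\}$. Under the product normalization the region $\nu(\xup)\geq1$ is convex as well, and the argument for $\varphi_{2}$ shows that $\varphi_{3}$ becomes affine after $O(n^{3})$ cuts. In both cases, taking the maximum adds a bounded number of cuts in each interval, as before.
\end{proof}

\section{Problems with large Pareto fronts}
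\label{S-lower}

\subsection{Sum normalization}

In equation \eqref{E-sumupper}, the exponential function bends the front one way, and each change of a shortest route bends it the other way. We make these two effects cancel on average. What remains is a small periodic oscillation about a straight line, which further nodes then detect.

\begin{theorem}
\label{T-sum}
Let $N\geq3$ be odd and $n\geq6N$. Among the problems \eqref{P-main} with $n$ alternatives and the sum normalization, there are
\begin{enumerate}
\item a problem with upper bounds only whose front has size greater than $2N^{2}(N^{2}-1)$;
\item a problem with lower bounds only whose front has size greater than $N(N^{2}-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $(m,k)\mapsto r=Nm-k$ is a bijection of $\{1,\ldots,N\}^{2}$ onto $\{0,\ldots,N^{2}-1\}$. Consider the block in which $P_{\kappa}$ consists of the pairs with $r\equiv\kappa\pmod2$, and
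\[
Q_{mk}=\frac{r^{2}}{2},\qquad\theta_{i}=\frac{2i-1}{2N}-\frac12.
\]
Since $N$ is odd, we have $(1,N)\in P_{0}$ and $(2,N)\in P_{1}$, as required. On the line $(s,t)=(-N\tau,\tau)$,
\begin{equation}
z_{\kappa}=\min_{r\equiv\kappa}\Bigl(\frac{r^{2}}{2}-r\tau\Bigr).
\label{E-line}
\end{equation}

Let $F_{i}(\tau)$ be the distance to $\mathsf{o}_{i}$ on this line, and put $F=F_{1}+\cdots+F_{N}$. In $F_{i}$, the terms with indices $r$ and $r+1$ are equal at $\tau=r+\frac12+(-1)^{r}\theta_{i}$. Because $|\theta_{i}|<\frac12$, these points increase with $r$. They are thus the break points of $F_{i}$, whose slope starts at $0$ and drops by $1$ at each of them. The set of thresholds is symmetric about zero, so the break points of $F_{1},\ldots,F_{N}$ run through the odd multiples of $1/(2N)$ in $[0,N^{2}-1]$, each occurring once. Hence on this interval, away from the break points, $-F'(\tau)$ is the integer nearest to $N\tau$. Integration yields
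\begin{equation}
F(\tau)-F(0)+\frac{N\tau^{2}}{2}=\frac{\|N\tau\|^{2}}{2N},\qquad0\leq\tau\leq N^{2}-1,
\label{E-periodic}
\end{equation}
where $\|\cdot\|$ denotes the distance to the nearest integer.

To prove the first statement, take a small $\varepsilon>0$ and multiply all weights in the block, including the thresholds, by $\varepsilon$. Attach a tail of $N$ nodes. Add sources $\mathsf{p}_{1},\ldots,\mathsf{p}_{N}$, where $\mathsf{p}_{j}$ has offset $-\varepsilon^{2}j/(8N)$, together with the $s$-edges $\mathsf{q}_{N}\to\mathsf{p}_{j}$. This makes $6N$ nodes. Let the remaining $n-6N$ nodes be isolated sources with offset $0$.

We use the coordinates
\[
t=\varepsilon\tau,\qquad s=-\varepsilon N\tau+\varepsilon^{2}\rho,\qquad0\leq\tau\leq N^{2}-1,\quad|\rho|\leq1.
\]
The estimates below are uniform in this region as $\varepsilon\to0$ with $n$ and $N$ fixed. All distances are $O(\varepsilon)$. The distance to $\mathsf{o}_{i}$ is $\varepsilon F_{i}(\tau)+O(\varepsilon^{2})$, and the distance to $\mathsf{p}_{j}$ is exactly
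\begin{equation}
\min\{s+Nt,\ -\varepsilon^{2}j/(8N)\}=\varepsilon^{2}\min\{\rho,\ -j/(8N)\}.
\label{E-probe}
\end{equation}

Put $Z=(N+1)(1+\varepsilon N+\varepsilon^{2}F(0))$. Define $\bm{c}$ by letting $Zc_{i}$ equal $1$ at $\mathsf{v}_{1}$, $N$ at $\mathsf{q}_{1}$, $\varepsilon(N+1)$ at each output, and $\varepsilon^{3}$ at all other nodes. The contribution of $\mathsf{v}_{1}$ and $\mathsf{q}_{1}$ to $Z\sum_{i}c_{i}e^{d_{i}}$ is
\[
e^{s}+Ne^{t}=N+1+\varepsilon^{2}\rho+\varepsilon^{2}(N+1)\frac{N\tau^{2}}{2}+O(\varepsilon^{3}).
\]
The outputs contribute $\varepsilon(N+1)(N+\varepsilon F(\tau))+O(\varepsilon^{3})$, and the other nodes contribute $O(\varepsilon^{3})$. Adding these and using \eqref{E-periodic}, we find
\[
\frac{Z}{\varepsilon^{2}}\Bigl(\sum_{i}c_{i}e^{d_{i}}-1\Bigr)=\rho+\frac{N+1}{2N}\|N\tau\|^{2}+O(\varepsilon).
\]
The left-hand side is continuous and strictly increasing in $\rho$. For small $\varepsilon$ it is negative at $\rho=-1$ and positive at $\rho=1$. Thus equation \eqref{E-sumupper} defines a continuous curve
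\[
\rho(\tau)=-\frac{N+1}{2N}\|N\tau\|^{2}+O(\varepsilon),\qquad0\leq\tau\leq N^{2}-1.
\]
By Lemma~\ref{L-level}, applied with a window that contains the curve, it is a part of the front of a problem with upper bounds only.

At the points $\tau=l/(2N)$, $l=0,\ldots,2N(N^{2}-1)$, the value of $\rho$ is $O(\varepsilon)$ for even $l$ and $-(N+1)/(8N)+O(\varepsilon)$ for odd $l$. For small $\varepsilon$, the function $\rho$ therefore makes $2N(N^{2}-1)$ sweeps of the levels $-j/(8N)$, $j=1,\ldots,N$. By \eqref{E-probe} and the second statement of Lemma~\ref{L-level}, no arc in the curve has values of $\rho$ strictly on both sides of one of these levels. Lemma~\ref{L-sweeps} gives the first statement.

For the second statement, take the block without scaling, a tail of $N$ nodes, and a node $\mathsf{p}$ that is not a source, with an $s$-edge $\mathsf{q}_{N}\to\mathsf{p}$. Add isolated sources as before. Let $c_{i}$ equal $1$ at $\mathsf{p}$ and $\varepsilon$ at all other nodes. In the region $0\leq t\leq N^{2}-1$, $|s+Nt|\leq1$, equation \eqref{E-sumlower} reads
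\[
e^{-(s+Nt)}+O(\varepsilon)=1,
\]
and for small $\varepsilon$ it defines a continuous curve $s=-Nt+O(\varepsilon)$. By \eqref{E-line}, the value of $z_{0}-z_{1}$ on this curve at an integer $t$ is $-\frac12+O(\varepsilon)$ if $t$ is even and $\frac12+O(\varepsilon)$ if $t$ is odd. Hence $z_{0}-z_{1}$ makes $N^{2}-1$ sweeps of the thresholds, and Lemmas~\ref{L-level} and~\ref{L-sweeps} complete the proof.
\end{proof}

\subsection{Product normalization}

Equation \eqref{E-product} has no coefficients to adjust. The inner nodes of a block now influence the front as much as its outputs do, and the front cannot be held close to a line by making them negligible. We let the front turn through directions given by Farey fractions instead, and use extra nodes to compensate for the inner ones.

\begin{theorem}
\label{T-product}
There is a constant $C>0$ such that, for all sufficiently large $n$, some problem \eqref{P-main} with $n$ alternatives, the product normalization and upper bounds only has a front of size at least $Cn^{3}$.
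\end{theorem}

\begin{proof}
Put $N=\lfloor n/385\rfloor$. Let $\xi_{1}>\cdots>\xi_{J}$ be the irreducible fractions $\xi_{j}=m_{j}/k_{j}$ in $[\frac12,1)$ with $k_{j}\leq N$. Consecutive fractions differ by at least $1/N^{2}$. The number of irreducible fractions in $(0,1)$ with denominators at most $N$ is asymptotic to $3N^{2}/\pi^{2}$ \cite[Section~18.5]{HardyWright}, and they are symmetric about $\frac12$. Hence $J\geq N^{2}/8$ for large $N$.

We first describe the network. Take a block with thresholds $\theta_{i}=i$, which we build in stages. At stage $0$, both $P_{0}$ and $P_{1}$ consist of the pair $(m_{0},k_{0})=(N,N)$ with weight $0$. At stage $j=1,\ldots,J$, the pair $(m_{j},k_{j})$ is added to $P_{j\bmod2}$, with a weight to be chosen later. Attach a tail of $26N$ nodes. Their distances sum to $Kt$, where
\[
K=13N(26N+1),\qquad338N^{2}\leq K\leq351N^{2}.
\]

We also reserve $T=355N$ extra nodes. The sum of their distances can be made equal to any concave piecewise affine function $\omega(s)$ with integer slopes in $[T,TN]$. Indeed, the identity $\omega'=\sum_{i=0}^{T-1}\lfloor(\omega'+i)/T\rfloor$ decomposes $\omega$ into $T$ concave functions with slopes in $\{1,\ldots,N\}$. Each of them is a minimum of terms $\mathrm{const}+ms$, and so it is the distance to a node that receives suitably weighted $s$-edges from the nodes $\mathsf{v}_{m-1}$. The remaining $n-385N$ nodes are isolated sources with offset $0$. Equation \eqref{E-product} becomes
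\begin{equation}
D(s,t)+Kt+\omega(s)=0,
\label{E-curve}
\end{equation}
where $D$ is the sum of the distances in the block.

Next we select the stages at which the direction of this curve can be controlled. For each node of the block at stage $j$, take the minimum of $m-k\xi$ over the routes to it, where $m$ and $k$ count the $s$-edges and the $t$-edges of the route. Let $\psi_{j}(\xi)$ be the sum of these $4N$ minima. It does not depend on the weights. For any fixed weights, at stage $j$,
\begin{equation}
D(s,-\xi s)=s\psi_{j}(\xi)+O(1)\qquad\text{as }s\to+\infty.
\label{E-asymptotic}
\end{equation}
All routes have $0\leq m,k\leq N$. On $[0,1]$, the function $\psi_{j}$ is therefore nonincreasing, has Lipschitz constant at most $4N^{2}$ and satisfies $|\psi_{j}|\leq4N^{2}$. Moreover, $\psi_{j+1}\leq\psi_{j}$.

Put
\[
\delta_{j}=K\xi_{j}-\psi_{j}(\xi_{j}),\qquad\Delta_{j}=\psi_{j}(\xi_{j+1})-\psi_{j+1}(\xi_{j+1})\geq0.
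\]
Then $T\leq165N^{2}\leq\delta_{j}\leq355N^{2}=TN$, and
\begin{gather*}
\delta_{j+1}-\delta_{j}\leq\Delta_{j}-K/N^{2},\\
\sum_{j=1}^{J-1}\Delta_{j}=\psi_{1}(\xi_{1})-\psi_{J}(\xi_{J})+\sum_{j=1}^{J-1}\bigl(\psi_{j}(\xi_{j+1})-\psi_{j}(\xi_{j})\bigr)\leq10N^{2}.
\end{gather*}

Call $j$ a \emph{record} if $\delta_{j}\leq\delta_{i}$ for all $1\leq i<j$. If $i$ is a record and $i+1,\ldots,i+l$ are not, then $\delta_{i+l}>\delta_{i}$, and so $\Delta_{i}+\cdots+\Delta_{i+l-1}>lK/N^{2}$. Summing over the maximal runs of this kind shows that at most $10N^{4}/K\leq N^{2}/32\leq J/4$ indices are not records. \emph{Select} both members of every pair $\{2i-1,2i\}$ that consists of two records. There are at least $J/2-1$ selected indices. Their parities alternate, and $\delta_{j}$ does not increase along them.

We now choose the weights and the function $\omega$, marking points of the curve \eqref{E-curve} as we go. Start with $\omega(s)=TNs$ and no marked points. At stage $j$, give the new pair a weight so large that neither the distances nor $z_{0}$ and $z_{1}$ change at the points already marked. If $j$ is not selected, pass to the next stage. If it is selected, replace $\omega(s)$ by $\min\{\omega(s),\ \lceil\delta_{j}\rceil s+\mathrm{const}\}$, with the constant so large that $\omega$ does not change at the marked points. The slope of $\omega$ for large $s$ is now $\lceil\delta_{j}\rceil$.

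By \eqref{E-asymptotic}, the left-hand side of \eqref{E-curve} at $(s,-\xi s)$ then equals
\[
s\bigl(\psi_{j}(\xi)-K\xi+\lceil\delta_{j}\rceil\bigr)+O(1).
\]
The coefficient of $s$ lies in $[0,1)$ at $\xi=\xi_{j}$. It is thus positive at $\xi_{j}-1/K$ and negative at $\xi_{j}+1/K$. For every large $s$, the curve therefore has a point $(s,-\xi s)$ with $|\xi-\xi_{j}|<1/K$. For such $\xi$ and $0\leq i<j$, we have
\begin{align*}
(m_{i}-k_{i}\xi)-(m_{j}-k_{j}\xi)&=\frac{m_{i}k_{j}-k_{i}m_{j}}{k_{j}}+(k_{j}-k_{i})(\xi-\xi_{j})\\
&\geq\frac1N-\frac NK\geq\frac1{2N}.
\end{align*}
With $\kappa=j\bmod2$, it follows that $z_{1-\kappa}-z_{\kappa}\geq s/(2N)-O(1)$ at this point. Mark one such point, to the right of all earlier marks, at which $z_{1-\kappa}-z_{\kappa}>N$.

After stage $J$, equation \eqref{E-curve} defines the graph of a continuous decreasing function of $s$ that passes through all the marked points. At these points $z_{0}-z_{1}$ is alternately greater than $N$ and less than $-N$. It thus makes at least $J/2-2$ sweeps of the thresholds $1,\ldots,N$. Lemma~\ref{L-level}, with a window containing the marked points, and Lemma~\ref{L-sweeps} give a front of size greater than $N(N^{2}/16-2)$.
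\end{proof}

\section{Problem with a bound on a group of alternatives}
\label{S-group}

When the ratings are shares, one may wish to bound the total share of a set $G$ of alternatives, such as all projects in one region. The simplest problem of this kind has no box at all:
\begin{equation}
\begin{aligned}
\min_{\bm{x}>\bm{0}}\quad&(\bm{x}^{-}\bm{A}\bm{x},\ \bm{x}^{-}\bm{B}\bm{x});\\
\text{s.t.}\quad&\textstyle\sum_{i=1}^{n}x_{i}=1,\qquad\sum_{i\in G}x_{i}\geq\frac12.
\end{aligned}
\label{P-group}
\end{equation}
No polynomial bound on the size of the front holds for this problem.

\begin{theorem}
\label{T-group}
For every $N\geq1$ there are reciprocal matrices $\bm{A},\bm{B}$ of order $n=2N+3$ and a set $G$ such that the Pareto front of problem \eqref{P-group} has size at least $2^{N}$. The same holds if the bound on the group is replaced by an equality.
\end{theorem}

\begin{proof}
Take a network with a node $\ast$ and layers $\{i^{+},i^{-}\}$, $i=0,\ldots,N$. It has an $s$-edge $0^{-}\to\ast$ and a $t$-edge $0^{-}\to0^{+}$. For $i\geq1$, it has $s$-edges of weight $w_{i}=2^{N-i-1}$ from both nodes of layer $i-1$ to $i^{+}$, and from $i^{-}$ to both nodes of layer $i-1$. Let $G=\{\ast,0^{+},\ldots,N^{+}\}$, and let $W$ be the window $|s|<1/(4N)$, $|t|<2^{N}$.

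Define an admissible vector $\widehat{\bm{y}}(s,t)$ by the rules $y_{0^{-}}=0$, $y_{\ast}=s$, $y_{0^{+}}=t$ and
\begin{equation}
\begin{aligned}
y_{i^{+}}&=\min\{y_{(i-1)^{+}},y_{(i-1)^{-}}\}+w_{i}+s,\\
y_{i^{-}}&=\max\{y_{(i-1)^{+}},y_{(i-1)^{-}}\}-w_{i}-s.
\end{aligned}
\label{E-fold}
\end{equation}
Choose $R$ that bounds the absolute values of its entries on $W$, and apply Lemma~\ref{L-encode} with
\[
c_{\ast}=c_{0^{-}}=1,\qquad c_{0^{+}}=\gamma,\qquad c_{i^{+}}=c_{i^{-}}=\gamma^{i+1}\quad(i\geq1),
\]
where $\gamma>0$ is small. The numbers $R$ and $L$, and all implied constants below, are independent of $\gamma$. Put
\[
E(\bm{y})=\sum_{i\in G}c_{i}e^{y_{i}}-\sum_{i\notin G}c_{i}e^{y_{i}},\qquad V(s,t)=E(\widehat{\bm{y}}(s,t)).
\]
The vector $(c_{i}e^{y_{i}})$ has a feasible multiple if and only if $E(\bm{y})\geq0$.

We claim that a point of $W$ is attainable if and only if $V\geq0$. Sufficiency follows from the second statement of Lemma~\ref{L-encode}. For necessity, take a vector that satisfies \eqref{I-errors} and scale it so that $y_{0^{-}}=0$. Then $\bm{y}$ is admissible and $|y_{i}|\leq3L$. We show that $E(\bm{y})\leq V$, and to this end we may first raise $y_{\ast}$ to $s$.

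Let $\bm{y}^{(i)}$ agree with $\bm{y}$ at $\ast$ and on the layers before $i$, and follow the rules defining $\widehat{\bm{y}}$ from layer $i$ on. Then $\bm{y}^{(0)}=\widehat{\bm{y}}$ and $\bm{y}^{(N+1)}=\bm{y}$. The entries of all these vectors are bounded in absolute value by a number $C$ independent of $\gamma$. By admissibility, passing from $\bm{y}^{(i+1)}$ to $\bm{y}^{(i)}$ does not decrease the entry at $i^{+}$ and does not increase the entry at $i^{-}$. Let $\Delta$ be the larger of these two changes in absolute value. By \eqref{E-fold}, the entries in later layers change by at most $\Delta$. Hence, for small $\gamma$,
\[
E(\bm{y}^{(i)})-E(\bm{y}^{(i+1)})\geq\gamma^{i+1}\Delta\Bigl(e^{-C}-\frac{2e^{C}\gamma}{1-\gamma}\Bigr)\geq0,
\]
which proves the claim.

The function $V$ is the sum of $e^{s}-1+\gamma e^{t}$ and a function whose values and Lipschitz constant on $W$ are $O(\gamma^{2})$. For small $\gamma$ it is thus strictly increasing in both variables. Hence the front meets $W$ in the curve $V=0$, which has exactly one point for each $t$ with $|t|<2^{N}$. Mark the $2^{N}$ points of the curve at which $t$ is an odd integer.

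The differences $\mu_{i}=\widehat{y}_{i^{+}}-\widehat{y}_{i^{-}}$ satisfy
\[
\mu_{0}=t,\qquad\mu_{i}=2^{N-i}+2s-|\mu_{i-1}|.
\]
If $s=0$ and $t$ is odd with $|t|<2^{N}$, then by induction $\mu_{i}$ is odd and $|\mu_{i}|<2^{N-i}$ for $i<N$, and $\mu_{N}=0$. Running the recurrence backward recovers $t$ from the signs of $\mu_{0},\ldots,\mu_{N-1}$. A change of $s$ by less than $1/(4N)$ changes each $\mu_{i}$ by less than $\frac12$. Therefore the marked points have pairwise different sequences of signs, and $|\mu_{i}|>\frac12$ at these points for all $i<N$.

For a sequence $\pi$ of $N$ signs, define $V_{\pi}$ like $V$, but resolve the minima and maxima in \eqref{E-fold} as if $\mu_{0},\ldots,\mu_{N-1}$ had the signs $\pi$. Each $V_{\pi}$ is analytic, and at every point one of them equals $V$. Consider a marked point and a sequence $\pi$ other than its own, and let the first wrong sign be that of $\mu_{i-1}$. Using $\pi$ leaves the layers before $i$ unchanged, raises the entry at $i^{+}$ by $|\mu_{i-1}|>\frac12$, and lowers the entry at $i^{-}$ by the same amount. Layer $i$ thus adds at least a positive constant times $\gamma^{i+1}$ to $E$, and the later layers change $E$ by $O(\gamma^{i+2})$. For small $\gamma$, it follows that $V_{\pi}>V=0$ at this point.

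Suppose that an arc of the front joins two marked points. It lies in $W$, so some $V_{\pi}$ vanishes at uncountably many of its points, and hence on the whole arc. Then $\pi$ is the sequence of signs of both marked points, a contradiction. The size is therefore at least $2^{N}$.

Finally, on the curve $V=0$ the vector $\widehat{\bm{y}}$ gives the group exactly half of the total. This curve thus remains a part of the front when the bound is replaced by an equality, and the same count applies.
\end{proof}

\section{Conclusions}
\label{S-conclusions}

The solution of the box-constrained bi-criteria problem in \cite{K2022} parametrizes the optimal ratings by a Kleene star, gives the front in radicals, and has $O(n^{2})$ arcs in the front. We have shown that only the first of these properties survives when the ratings must sum to one. The worst-case size of the front is then $\Theta(n^{4})$, and it is $\Theta(n^{3})$ if there are only lower bounds or if the sum is replaced by the product. A bound on the total of one group of alternatives makes the size exponential. These results concern explicit descriptions of the whole front. Whether a given pair of errors is attainable in problem \eqref{P-main} is still easy to test by Theorem~\ref{T-solution}.

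Our upper and lower bounds agree in order, but we have not tried to match their constants. The constructions use finely tuned real entries, and it would be useful to know the largest size when the judgments come from a fixed finite scale. We also leave open the exact rate of exponential growth in problem \eqref{P-group}, and the size of normalized fronts for three or more criteria.

\end{document}
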